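\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\one}{\mathbf 1}
\newcommand{\ball}{\mathbb B}
\newcommand{\reals}{\mathbb R}
\newcommand{\D}{\mathcal D}
\newcommand{\F}{\mathcal F}
\newcommand{\R}{\mathcal R}
\newcommand{\T}{\mathcal T}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}
\title{Stable dual martingales in optimal stopping}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The dual of an optimal stopping problem asks for a cheapest martingale above the reward process. This paper determines how stably such a martingale can be chosen when rewards are compared in the norm $\sup_\tau E|R_\tau|$. With $n$ stopping dates, the Doob martingale may move by a fixed amount under a perturbation of size $2/n$. We construct, on an arbitrary filtered probability space, another optimal martingale that withstands all perturbations that are small compared with $2^{-\log^*n}$, where $\log^*$ is the iterated logarithm. This order is best possible as soon as a coin is tossed at every date. In a Brownian filtration, the solution set is a Lipschitz function of the reward, but none of its selections is uniformly continuous on the unit ball. Neither is any right inverse of the optional projection.
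\end{abstract}

\section{Introduction}

Consider a filtered probability space whose time set is either an interval $[0,T]$, with the usual hypotheses in force, or $[n]:=\{1,\dots,n\}$, with $T:=n$. Let $\D^1$ be the Banach space of adapted cadlag processes of class $(D)$, normed by
\[
\|y\|:=\sup_{\tau\in\T}E|y_\tau|.
\]
Here $\T$ is the set of stopping times, and never stopping is allowed and pays zero. In discrete time, $\D^1$ consists of all adapted integrable processes. The martingales in this paper belong to $\D^1$, and their norm is $\|M\|=E|M_T|$.

For a reward $R\in\D^1$, the value of the optimal stopping problem
\begin{equation}\tag{OS}
\text{maximize}\quad ER_\tau\quad\text{over}\quad\tau\in\T
\end{equation}
is $\|R^+\|$. Pennanen and Perkki\"o~\cite[Section~5]{pp} show by convex duality that
\begin{equation}\label{dos}\tag{DOS}
\text{minimize}\quad EM_T\quad\text{over martingales}\quad M\ge R^+
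\end{equation}
has the same value and that its solution set $S(R)$ is nonempty. Their argument does not single out a solution, and there are usually many. The customary one is the \emph{Doob martingale}, the martingale part of the Snell envelope. We ask how stable a solution can be made by choosing it freely.

A \emph{selection} is a mapping $\Phi$ on the unit ball $\ball$ of $\D^1$ such that $\Phi(R)\in S(R)$. Let $\log^*n$ be the number of times $\log_2$ has to be applied to $n$ to reach a number not exceeding one. For instance, $\log^*n\le5$ when $n\le2^{65536}$. Our main result gives, for every filtration with $n$ dates, a selection with
\begin{equation}\label{main}
\|\Phi(R)-\Phi(R')\|\le c\sqrt{2^{\log^*n}\,\|R-R'\|}\qquad\forall R,R'\in\ball.
\end{equation}
Throughout, $c$ is an absolute constant that may change from line to line. The factor $2^{\log^*n}$ is of the right order. If a coin is tossed at each date and $n$ is large, then for every selection there are $R,R'\in\ball$ with
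\[
\|R-R'\|\le c\,2^{-\log^*n}\quad\text{and}\quad\|\Phi(R)-\Phi(R')\|\ge1.
\]
Thus the size of the perturbations that the best selection tolerates is of exact order $2^{-\log^*n}$. For the Doob martingale it is of order $1/n$.

We have not found this question in the literature. Martingale duals go back to Davis and Karatzas~\cite{dk}, Rogers~\cite{rog} and Haugh and Kogan~\cite{hk}. Schoenmakers, Zhang and Huang~\cite{szh} prove a stability theorem for martingales whose pathwise bound has small variance. Belomestny and Schoenmakers~\cite{bs} classify the optimal martingales and show that the Doob martingale is the most robust under a randomization of the dual objective. Both works keep the reward fixed. Perturbation estimates for martingale parts that do not depend on the horizon are given by Barlow and Protter~\cite{bp} and, for reflected backward equations, by El Karoui et al.~\cite{ekppq}. These rest on moments of pathwise suprema, which the norm of $\D^1$ does not control.

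Our strategy is to factor the Snell envelope into a density process and a random survival function, and to freeze the density at dates chosen stably from prescribed quantile ranges. Choosing such a date for one survival function is a version of the interior point problem of differential privacy \cite{bnsv,klmns}. The order $2^{\log^*n}$ was found in that setting, up to lower order factors, by Cohen, Lyu, Nelson, Sarl\'os and Stemmer~\cite{clnss}, and our two combinatorial recursions are adapted from these works. Their type of estimate is not enough for \eqref{main}, because a perturbation of size $\delta$ in the reward is only shown to move the survival function by order $\sqrt\delta$. We prove that the part exceeding order $\delta$ is carried by a martingale, and that interior points can be made much less sensitive to martingale paths than to arbitrary ones.

The last section applies both bounds to Bismut's~\cite{bis} representation of adapted processes as optional projections.

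\section{Dual solutions}\label{sec:dual}

This section shows that the solution set is stable whatever the horizon, while the Doob martingale is not. We write $E_t$ for conditional expectation given $\F_t$. In discrete time, $Y$ denotes the Snell envelope of $R^+$, that is, the smallest supermartingale above it. We set
\[
\hat Y_t:=E_tY_{t+1}\quad(t<n),\qquad\hat Y_n:=0.
\]
Primes mark the objects associated with a second reward $R'$.

\begin{lemma}\label{lem:below}
For every martingale $N\ge R^+$, there is an $M\in S(R)$ with $M\le N$.
\end{lemma}

\begin{proof}
In discrete time, $Y\le N$ and we start from $M_1:=Y_1$. If $Y_t\le M_t\le N_t$, then $M_t=(1-a_t)\hat Y_t+a_tN_t$ for an $\F_t$-measurable $a_t\in[0,1]$. Setting $M_{t+1}:=(1-a_t)Y_{t+1}+a_tN_{t+1}$ gives a martingale between $Y$ and $N$ with mean $EY_1=\|R^+\|$.

In continuous time, do this on every finite set of dates containing $T$. The terminal values form a net in the weakly compact order interval $[0,N_T]$ of $L^1$. A cluster point $\xi$ has $E\xi\le\|R^+\|$ and $E_t\xi\ge R^+_t$ almost surely for each $t$. Right-continuity completes the proof.
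\end{proof}

\begin{theorem}\label{thm:set}
The Hausdorff distance between $S(R)$ and $S(R')$ is at most $3\|R-R'\|$. In particular, there is a continuous selection.
\end{theorem}

\begin{proof}
Let $\delta:=\|R-R'\|$, $M\in S(R)$ and $L\in S(|R-R'|)$. By Lemma~\ref{lem:below}, there is an $M'\in S(R')$ below $M+L$. Then
\[
\|M-M'\|\le\|L\|+E[M_T+L_T-M'_T]\le3\delta.
\]
The sets $S(R)$ are closed and convex, so the second claim follows from Michael's theorem~\cite{mic}: a lower semicontinuous mapping from a metric space to the nonempty closed convex subsets of a Banach space has a continuous selection.
\end{proof}

We record three facts about discrete time. With $L$ as in the above proof, $Y'+L$ is a supermartingale above $R^+$. By symmetry,
\begin{equation}\label{snell}
|Y-Y'|\le L,\qquad|\hat Y-\hat Y'|\le L,\qquad\|L\|=\|R-R'\|.
\end{equation}
If $a\ge0$ is adapted and $\sum_ta_t\le r$ for a constant $r$, then dominating $|y|$ by an element of $S(|y|)$ gives
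\begin{equation}\label{rand}
E\sum_ta_t|y_t|\le r\|y\|.
\end{equation}
If $W\ge0$ is a martingale, $dQ:=W_ndP$ and $u$ is adapted, then stopping when $|u|$ first exceeds $\lambda>0$ gives
\begin{equation}\label{weak}
Q\big(\max_t|u_t|>\lambda\big)\le\|Wu\|/\lambda.
\end{equation}

The Doob martingale has terminal value $\sum_t(Y_t-\hat Y_t)$, so by \eqref{snell} it is a selection with Lipschitz constant at most $2n-1$. It does not tolerate perturbations of order $1/n$. Indeed, let $n$ be even and let the filtration be generated by fair coins $\eta_t\in\{0,1\}$. For a probability $\mu$ on $[n]$, the reward
\[
R_t:=\mu[t,n]\,2^t\one_{\{\eta_1=\dots=\eta_t=1\}}
\]
is a supermartingale whose Doob martingale ends at $\sum_t\mu\{t\}2^t\one_{\{\eta_1=\dots=\eta_t=1\}}$. Let $\mu$ and $\mu'$ be uniform on the odd and on the even dates, so that $\|R-R'\|\le2/n$. The initial run of ones has length $t$ with probability at least $2^{-t-1}$, and the two terminal values then differ by at least $2^t/n$. The Doob martingales are therefore at least $1/2$ apart.

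\section{Interior points}\label{sec:int}

This section is deterministic. A \emph{survival function} on $[n]$ is a nonincreasing sequence $f=(f_0,\dots,f_n)$ with $f_0=1$ and $f_n=0$. Its \emph{law} is the probability $\mu\{t\}:=f_{t-1}-f_t$. The \emph{depth} of $t\in[n]$ is
\[
\min\{\mu[1,t],\mu[t,n]\}=\min\{1-f_t,f_{t-1}\},
\]
and $t$ is an \emph{interior point} of $f$ if its depth is positive. The interior points form the smallest interval that carries $\mu$.

Perturbations will be measured by the \emph{modulus of variation}
\[
V_m(x):=\max\Big\{\sum_{i=1}^m|x_{t_i}-x_{s_i}|\ \Big|\ 0\le s_1\le t_1\le s_2\le\dots\le t_m\le n\Big\}.
\]
This is a seminorm which increases with $m$ and satisfies $V_{km}\le kV_m$ and $V_m(x)\le2m\|x\|_\infty$. If $x_0=0$, then $\|x\|_\infty\le V_1(x)$. If, in addition, $w\ge0$ is nonincreasing, the inequality $|x_tw_t-x_sw_s|\le w_t|x_t-x_s|+|x_s|(w_s-w_t)$ for $s\le t$ gives
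\begin{equation}\label{prod}
V_m(xw)\le2w_0V_m(x).
\end{equation}

Given $0<\alpha<\beta<1$, let $\phi$ be the projection of $\reals$ onto $[\alpha,\beta]$. \emph{Clipping} $f$ to $[\alpha,\beta]$ produces the survival function
\[
\bar f:=\frac{\phi(f)-\alpha}{\beta-\alpha}.
\]
Its interior points are the $t$ with $f_t<\beta$ and $f_{t-1}>\alpha$. Clipping will be iterated, so we cannot afford to lose a constant factor in it. The next lemma applies, in particular, to $x=f-f'$.

\begin{lemma}\label{lem:clip}
Let $f,f'$ be survival functions and $y:=\phi(f)-\phi(f')$. Assume that $x_0=x_n=0$, that each $y_t$ lies between $0$ and $x_t$, and that $y_t=x_t$ whenever $f_t,f'_t\in[\alpha,\beta]$. Then $V_m(y)\le V_{m+2}(x)$.
\end{lemma}

\begin{proof}
The set $A:=\{t\mid f_t\vee f'_t>\beta\}$ is an initial segment containing $0$, and $B:=\{t\notin A\mid f_t\wedge f'_t<\alpha\}$ is a final segment containing $n$. On each of them, one of $\phi(f)$ and $\phi(f')$ is constant, so $y$ is monotone there. Between them, $y=x$.

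Fix points $s_i,t_i$ as in the definition of $V_m$. Among these points together with $0$ and $n$, let $p$ be the last one in $A$ and $q$ the first one in $B$. Each $[s_i,t_i]$ lies in $[0,p]$, $[p,q]$ or $[q,n]$. The intervals in $[0,p]$ and $[q,n]$ contribute at most $|y_p|+|y_q|$ to $\sum_i|y_{t_i}-y_{s_i}|$. Replacing $y$ by $x$ in the remaining terms changes their sum by at most $|x_p-y_p|+|x_q-y_q|$. Since
\[
|y_p|+|x_p-y_p|=|x_p-x_0|,\qquad|y_q|+|x_q-y_q|=|x_n-x_q|,
\]
the whole sum is at most $V_{m+2}(x)$.
\end{proof}

\begin{theorem}\label{thm:int}
Let $\ell:=\log^*n$. One can assign to each survival function $f$ on $[n]$ a probability vector $\Psi(f)$, carried by the interior points of $f$, so that
\[
\|\Psi(f)-\Psi(f')\|_1\le c\sum_{i=0}^\ell(\ell-i+1)^4\,V_{2^i}(f-f').
\]
\end{theorem}

\begin{proof}
Let $n_0:=3$ and $n_\ell:=2^{n_{\ell-1}-1}$. By induction, $n_\ell$ exceeds the tower of $\ell$ twos by at least two, so $n\le n_{\log^*n}$. Extending survival functions by zero, it suffices to construct a mapping $\Psi_\ell$ on $[n_\ell]$ for every $\ell$. Let $\Psi_0(f)$ be the law of $f$, for which the left side is at most $3V_1(f-f')$.

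Let $\ell\ge1$, $d:=n_{\ell-1}-1$ and $\gamma:=1/(16\ell^2)$. Repeated halving of $[n_\ell]=[2^d]$ defines the dyadic intervals of generations $0,\dots,d$. Let $\mu$ be the law of $f$. For a dyadic interval $I$ that is not a singleton, let $s(I)$ be the mass of its lighter half, and let $e_I$ be the unit mass at the last point of its left half. The vector
\[
a:=\gamma^{-1}\sum_I(s(I)-\gamma)^+e_I
\]
is carried by interior points. If $\|a\|_1\ge1$, set $\Psi_\ell(f):=a/\|a\|_1$.

If $\|a\|_1<1$, then $s(I)<2\gamma$ for all $I$, so no two disjoint dyadic intervals both have mass above $2\gamma$. Let $g_k$ be the largest mass in generation $k$, and let $g_{d+1}:=0$. Then $g$ is a survival function on $[d+1]=[n_{\ell-1}]$. Let $\bar g$ be its clipping to $[4\gamma,1-4\gamma]$.

An interior point $k$ of $\bar g$ has $g_{k-1}>4\gamma$ and $g_k<1-4\gamma$. Let $I$ be the unique interval of generation $k-1$ with $\mu(I)>4\gamma$. Let $J$ consist of the endpoints of the two halves of $I$, with $J:=I$ if $I$ is a singleton. Some point of $J$ has depth above $2\gamma$ for $f$. This is clear for a singleton. Otherwise the heavier half of $I$ has mass in $(2\gamma,1-4\gamma)$, so mass above $2\gamma$ lies on one side of that half, and its endpoint on that side will do. Let $\kappa_k$ be the probability on $J$ proportional to depth, and set
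\[
b:=\sum_k\Psi_{\ell-1}(\bar g)_k\,\kappa_k,\qquad\Psi_\ell(f):=a+(1-\|a\|_1)\,b.
\]

We now compare $f$ with $f'$ and write $v:=V_1(f-f')$. The dyadic intervals of $\mu$-mass above $\gamma$ form a tree with fewer than $1/\gamma$ leaves, and the $I$ with $s(I)>\gamma$ are its branch points. The same holds for $\mu'$, so $\|a-a'\|_1\le2v/\gamma^2$. The radial retraction $a\mapsto a/\max\{1,\|a\|_1\}$ is $2$-Lipschitz, and hence
\begin{equation}\label{step1}
\|\Psi_\ell(f)-\Psi_\ell(f')\|_1\le3\|a-a'\|_1+\|b-b'\|_1\le6v/\gamma^2+\|b-b'\|_1,
\end{equation}
where the last term is omitted unless both $\|a\|_1$ and $\|a'\|_1$ are below one. Assume that they are. If $v>\gamma$, then $\|b-b'\|_1\le2v/\gamma$.

If $v\le\gamma$, every dyadic interval with $\mu$- or $\mu'$-mass above $4\gamma$ has $\mu$-mass above $3\gamma$. All such intervals thus belong to one chain $I_0\supset\dots\supset I_d$, with $I_k$ in generation $k$. Put $I_{d+1}:=\emptyset$. Then $\bar g$ and $\bar g'$ are the clippings of $k\mapsto\mu(I_k)$ and $k\mapsto\mu'(I_k)$. Each set $I_j\setminus I_k$ is a union of at most two intervals, so Lemma~\ref{lem:clip} gives
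\begin{equation}\label{step2}
V_m(\bar g-\bar g')\le(1-8\gamma)^{-1}V_{2m+4}(f-f').
\end{equation}
If $k$ is interior to both $\bar g$ and $\bar g'$, then $\kappa_k$ and $\kappa'_k$ are built on the same set of at most four points. The depths differ by at most $v$ at each point and their sum exceeds $2\gamma$, so $\|\kappa_k-\kappa'_k\|_1\le4v/\gamma$. Consequently,
\begin{equation}\label{step3}
\|b-b'\|_1\le4v/\gamma+\|\Psi_{\ell-1}(\bar g)-\Psi_{\ell-1}(\bar g')\|_1.
\end{equation}

Let $m_i:=5\cdot2^i-4$, so that $m_0=1$ and $m_{i+1}=2m_i+4$. Induction on $\ell$, using \eqref{step1}--\eqref{step3}, gives
\[
\|\Psi_\ell(f)-\Psi_\ell(f')\|_1\le7\cdot16^2\prod_{j=1}^\ell\Big(1-\frac1{2j^2}\Big)^{-1}\sum_{i=0}^\ell(\ell-i+1)^4\,V_{m_i}(f-f').
\]
The product is bounded in $\ell$, and $V_{m_i}\le5V_{2^i}$.
\end{proof}

Recursing on the generations of a heavy dyadic path is the idea of the TreeLog algorithm of Kaplan et al.~\cite{klmns}, refined in \cite{clnss}. What Theorem~\ref{thm:int} adds is the estimate in terms of $V_m$. For an arbitrary perturbation, $V_m$ grows linearly in $m$ and the sum is of order $2^\ell$. For a martingale path, the next lemma shows that it is of order $2^{\ell/2}$. The argument is the standard one for the variation of martingales; see \cite{lep,px}.

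\begin{lemma}\label{lem:var}
Let $(N_t)_{t\in[n]}$ be a square integrable martingale under a measure $Q$ of mass at most two. With $N_0:=0$ and $\sigma^2:=E^QN_n^2$, we have $E^QV_m(N)\le6\sigma\sqrt m$.
\end{lemma}

\begin{proof}
Assume $\sigma>0$ and let $r:=\sigma/(2\sqrt m)$. Let $\tau_0:=1$ and let $\tau_{k+1}$ be the first $t>\tau_k$ with $|N_t-N_{\tau_k}|>r$, or $\infty$ if there is none. The process that vanishes at $0$ and equals $N_{\tau_k}$ on $[\tau_k,\tau_{k+1})$ is uniformly within $r$ of $N$. Bounding its total variation gives
\[
V_m(N)\le2mr+|N_1|+\frac1r\sum_k(N_{\tau_{k+1}\wedge n}-N_{\tau_k\wedge n})^2.
\]
The integral of the right side is at most $4mr+\sqrt2\,\sigma+\sigma^2/r\le6\sigma\sqrt m$.
\end{proof}

\section{A stable selection}\label{sec:upper}

In this section, the time set is $[n]$, the filtration is arbitrary and $\ell:=\log^*n$. We use the multiplicative decomposition of the Snell envelope, which also underlies the duality of Jamshidian~\cite{jam}. Let $h_t:=1-\hat Y_t/Y_t\in[0,1]$, with $h_t:=1$ where $Y_t=0$, and define
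\[
F_t:=\prod_{s=1}^t(1-h_s),\qquad Z_1:=Y_1,\qquad Z_{t+1}:=Z_t\frac{Y_{t+1}}{\hat Y_t},
\]
where the last ratio is read as one when $\hat Y_t=0$. Then $Z$ is a nonnegative martingale, $F$ is an adapted process whose paths are survival functions, and
\begin{equation}\label{mult}
Y_t=Z_tF_{t-1},\qquad\hat Y_t=Z_tF_t.
\end{equation}

For $j\ge1$, let $\bar F^j$ be the clipping of $F$ to $[2^{-j-1},2^{-j}]$. The mapping $\Psi$ of Theorem~\ref{thm:int} is continuous, so we may apply it path by path and set
\begin{equation}\label{def}
\rho^j:=\Psi(\bar F^j),\qquad\xi^j:=\sum_{t=1}^nE_t[Z_n\rho^j_t],\qquad\Phi(R)_t:=E_t\sum_{j=1}^\infty2^{-j}\xi^j.
\end{equation}
Note that $\rho^j$ need not be adapted.

\begin{lemma}\label{lem:opt}
We have $\Phi(R)\in S(R)$.
\end{lemma}

\begin{proof}
Each $\xi^j$ has mean $EZ_n=\|R^+\|$, and hence so does $\Phi(R)$. The vector $\rho^j$ is carried by dates $t$ with $F_t<2^{-j}$. On $\{F_{s-1}\ge2^{-j}\}$, all of these satisfy $t\ge s$, so
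\[
E_s\xi^j\ge E_s\Big[Z_n\sum_{t\ge s}\rho^j_t\Big]\ge Z_s\one_{\{F_{s-1}\ge2^{-j}\}}.
\]
Since $\sum_{j\ge1}2^{-j}\one_{\{u\ge2^{-j}\}}\ge u$ for $u\in[0,1]$, we get $\Phi(R)_s\ge Z_sF_{s-1}=Y_s$.
\end{proof}

The next lemma says that the densities of two nearby rewards stay close until one of the survival functions becomes small. Its proof is a computation with Hellinger processes in the spirit of \cite[Chapter~IV]{js}.

\begin{lemma}\label{lem:hel}
Let $\delta:=\|R-R'\|$, $0<\eps\le1/4$ and $\theta:=\min\{t\mid F_t\wedge F'_t\le\eps/2\}$. Then
\[
E\Big(\sqrt{Z_\theta}-\sqrt{Z'_\theta}\Big)^2\le c\,\frac\delta\eps\log\frac1\eps.
\]
\end{lemma}

\begin{proof}
The stopping time $\theta$ takes values in $[n]$. The process $K:=\sqrt{ZZ'}$ is a supermartingale, so $k_t:=K_t-E_tK_{t+1}\ge0$. Let
\[
G:=\sqrt{YY'},\qquad H:=Y+Y'-2G.
\]
Then $H\ge0$, and each of $H$, $|G-Y|$ and $|G-Y'|$ is at most $|Y-Y'|$. By \eqref{mult} and the inequality of arithmetic and geometric means,
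\[
E_tG_{t+1}=(K_t-k_t)\sqrt{F_tF'_t}\le G_t\Big(1-\frac{h_t+h'_t}2\Big)-k_t\sqrt{F_tF'_t}.
\]
On $\{t<\theta\}$, this gives
\begin{align*}
E_tH_{t+1}-H_t&\ge h_t(G_t-Y_t)+h'_t(G_t-Y'_t)+2k_t\sqrt{F_tF'_t}\\
&\ge\eps k_t-(h_t+h'_t)|Y_t-Y'_t|.
\end{align*}
We have $\sum_{t<\theta}h_t\le-\log F_{\theta-1}\le\log(2/\eps)$, and likewise for $h'$. Summing over $t<\theta$ and using \eqref{snell} and \eqref{rand}, we get
\[
\eps\,E\sum_{t<\theta}k_t\le EH_\theta+2\delta\log(2/\eps)\le\delta+2\delta\log(2/\eps).
\]
By optional sampling, the left side of the claim equals $EH_1+2E\sum_{t<\theta}k_t$, and $EH_1\le\delta$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:upper}
The selection \eqref{def} satisfies
\[
\|\Phi(R)-\Phi(R')\|\le c\sqrt{2^{\log^*n}\,\|R-R'\|}\qquad\forall R,R'\in\ball.
\]
\end{theorem}

\begin{proof}
Fix $j$ and drop it from the notation. Let $\eps:=2^{-j-1}$, and let $\delta$ and $\theta$ be as in Lemma~\ref{lem:hel}. Put $W:=Z+Z'$ and $dQ:=W_ndP$. The mass of $Q$ is at most two, and $W$ is $Q$-almost surely positive. Define $N_0:=U_0:=0$ and
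\[
N_t:=\frac{Z_{t\wedge\theta}-Z'_{t\wedge\theta}}{W_{t\wedge\theta}},\qquad U_t:=\frac{2(\hat Y_t-\hat Y'_t)}{W_t},\qquad U^*:=\max_t|U_t|,
\]
with $0/0:=0$. Then $(N_t)_{t\in[n]}$ is a bounded $Q$-martingale. Lemma~\ref{lem:hel} gives
\begin{equation}\label{sigma}
\sigma^2:=E^QN_n^2=E\frac{(Z_\theta-Z'_\theta)^2}{W_\theta}\le2E\Big(\sqrt{Z_\theta}-\sqrt{Z'_\theta}\Big)^2\le c\,j2^j\delta,
\end{equation}
while \eqref{snell} and \eqref{weak} give
\begin{equation}\label{tail}
Q(U^*>\lambda)\le\min\{2,2\delta/\lambda\}\le2\sqrt{\delta/\lambda}.
\end{equation}
By \eqref{mult}, we have $Q$-almost surely the decomposition
\begin{equation}\label{split}
F_t-F'_t=U_t-N_t(F_t+F'_t),\qquad0\le t\le\theta.
\end{equation}

Let $\Gamma:=\{F_\theta\vee F'_\theta\le\eps\}\in\F_\theta$. On $\Gamma$, both $\bar F$ and $\bar F'$ vanish from $\theta$ on. Hence $\one_\Gamma\rho$ is $\F_\theta$-measurable and $\one_\Gamma\rho_t=0$ for $t>\theta$. It follows that $\one_{A\cap\Gamma}\rho_t$ is $\F_\theta$-measurable for every $A\in\F_t$, so
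\[
E_t[Z_n\one_\Gamma\rho_t]=E_t[Z_\theta\one_\Gamma\rho_t].
\]
The same holds with primes. Therefore,
\begin{equation}\label{xi}
E|\xi-\xi'|\le Q(\Gamma^c)+E\big[\one_\Gamma\|Z_\theta\rho-Z'_\theta\rho'\|_1\big]\le E^Q|N_n|+E^QX,
\end{equation}
where $X:=\one_{\Gamma^c}+\one_\Gamma\|\rho-\rho'\|_1\le2$. We claim that, $Q$-almost surely,
\begin{equation}\label{claim}
X\le c\,2^\ell\frac{U^*}\eps+c\sum_{i=0}^\ell(\ell-i+1)^4\,V_{2^i}(N).
\end{equation}

On $\Gamma^c$, one of $F_\theta$ and $F'_\theta$ exceeds $\eps$ and the other is at most $\eps/2$. Dividing \eqref{split} at $\theta$ by $F_\theta+F'_\theta$ gives $1/3\le U^*/\eps+V_1(N)$, so \eqref{claim} holds there.

On $\Gamma$, we apply Lemma~\ref{lem:clip} with $[\alpha,\beta]=[\eps,2\eps]$ and
\[
x_t:=(F_t-F'_t)\min\Big\{1,\frac{4\eps}{F_t+F'_t}\Big\}\quad(t<\theta),\qquad x_t:=0\quad(t\ge\theta).
\]
Clearly $x_0=x_n=0$. The sequence $y=\phi(F)-\phi(F')$ agrees with $x$ when $t\ge\theta$ and when $F_t,F'_t\in[\eps,2\eps]$. It always lies between $0$ and $x$. Indeed, if $u,u'\ge0$ and $\phi(u)>\phi(u')$, then $u\ge\phi(u)>\phi(u')\ge u'$, so $\phi(u)-\phi(u')\le u-u'$ and
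\[
\frac{\phi(u)-\phi(u')}{4\eps}\le\frac{\phi(u)-\phi(u')}{\phi(u)+\phi(u')}\le\frac{u-u'}{u+u'}.
\]
By \eqref{split}, we have $|x+Nw|\le U^*$ for the nonincreasing sequence
\[
w_t:=\min\{F_t+F'_t,4\eps\}\one_{\{t<\theta\}}.
\]
Lemma~\ref{lem:clip} and \eqref{prod} now give
\[
V_m(\bar F-\bar F')\le\frac3\eps V_m(x)\le6m\frac{U^*}\eps+24V_m(N),
\]
and \eqref{claim} follows from Theorem~\ref{thm:int}.

Since $X\le2$, the first term on the right of \eqref{claim} may be truncated at two. By \eqref{tail}, its integral is then at most $c\sqrt{2^\ell\delta/\eps}$. By Lemma~\ref{lem:var}, the integral of the second term is at most
\[
c\,\sigma\sum_{i=0}^\ell(\ell-i+1)^42^{i/2}\le c\,\sigma2^{\ell/2}.
\]
Combining these with \eqref{sigma} and \eqref{xi} gives $E|\xi^j-\xi'^j|\le c\sqrt{j2^j}\sqrt{2^\ell\delta}$. It remains to multiply by $2^{-j}$ and sum over $j$.
\end{proof}

Had we measured $\bar F-\bar F'$ in the supremum norm only, the same argument would have given $4^{\log^*n}$ under the square root. The decomposition \eqref{split} and the modulus of variation are what make the bound match that of the next section.

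\section{Lower bounds}\label{sec:lower}

Time may now be discrete or continuous. We say that the filtration \emph{branches} at the dates $t_1<\dots<t_n$ if there are $\F_{t_s}$-measurable $\eta_s\in\{0,1\}$ with
\[
0<P(\eta_s=1\mid\F_{t_{s-1}})<1\quad\text{almost surely},
\]
where $\F_{t_0}$ stands for the trivial $\sigma$-field. A filtration that carries a Brownian motion or a Poisson process branches at every finite set of positive dates.

We start with a converse of Theorem~\ref{thm:int}. It is a total variation version of the doubling argument of \cite[Section~4.3]{clnss}, which builds on \cite{bnsv}.

\begin{lemma}\label{lem:hard}
Let $N_0\ge4$ be an integer and $N_{k+1}:=N_k^{N_k}$. Assume that $\psi$ assigns to each survival function $f$ on $[N_k]$ a nonnegative measure on $[N_k]$ of mass at most $K$, which gives mass at least $p$ to the interior points of $f$. Then there are $f,f'$ with $\|f-f'\|_\infty\le2^{-k}$ and
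\[
\frac12\|\psi(f)-\psi(f')\|_1\ge p-\frac K{N_0-1}-\sum_{i<k}\frac K{N_i}\ge p-\frac{4K}{N_0}.
\]
\end{lemma}

\begin{proof}
For $k=0$, let $\psi^i$ be the image of the survival function of the unit mass at $i$. Then $\psi^i\{i\}\ge p$ and, by averaging, $\psi^i\{j\}+\psi^j\{i\}\le2K/(N_0-1)$ for some $i\ne j$. This pair has the required properties.

Assume the claim for $k$, put $N:=N_k$, and let $\psi$ be given on $[N_{k+1}]$. Identify $[N_{k+1}]$ with the words $z\in[N]^N$ in lexicographic order. Let $I_i(z)$ be the interval of words that share their first $i$ letters with $z$, and let $I_{N+1}(z):=\emptyset$. For a survival function $f$ on $[N]$ with law $\mu$, define $f^z$ by placing half of the mass $\mu\{i\}$ at each end of $I_i(z)$. The intervals are nested, so every value of $f^z-f'^z$ has the form $\pm(f_i-f'_i)/2$. Thus
\[
\|f^z-f'^z\|_\infty\le\tfrac12\|f-f'\|_\infty.
\]

Let $\tilde\psi(f)\{i\}$ be the average over $z$ of $\psi(f^z)(I_i(z)\setminus I_{i+1}(z))$. If $[a,b]$ is the set of interior points of $f$, then that of $f^z$ is $I_a(z)$, and $f^z$ depends only on the first $b$ letters of $z$. Given those letters, $I_{b+1}(z)$ is either empty or uniformly distributed over $N$ disjoint sets. Hence $\tilde\psi(f)[a,b]\ge p-K/N$. The mass of $\tilde\psi(f)$ is at most $K$, and
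\[
\|\tilde\psi(f)-\tilde\psi(f')\|_1\le\max_z\|\psi(f^z)-\psi(f'^z)\|_1.
\]
The claim for $k+1$ follows by applying the induction hypothesis to $\tilde\psi$.
\end{proof}

The lower bound does not require optimality. It applies to every bounded choice of dominating martingales. Recall from \cite{bis} and \cite[Section~2]{pp} that, in continuous time, the space $\R^1\subset\D^1$ of \emph{regular} processes consists of the optional projections of continuous processes with integrable supremum norm.

\begin{theorem}\label{thm:lower}
For all $K\ge1$ and $\eps>0$, there are constants $\bar n$ and $\bar c$ with the following property. Assume that the filtration branches at $n\ge\bar n$ dates, and that $\Phi$ assigns to each nonnegative $R\in\ball$ a martingale $\Phi(R)\ge R$ of norm at most $K$. Then there are nonnegative $R,R'\in\ball$ with
\[
\|R-R'\|\le\bar c\,2^{-\log^*n}\quad\text{and}\quad\|\Phi(R)-\Phi(R')\|\ge2-\eps.
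\]
In continuous time, $\Phi$ need only be defined on regular processes.
\end{theorem}

\begin{proof}
Take an integer $N_0\ge\max\{4,10K/\eps\}$ and let $\bar n:=N_0^2$. Let $k$ be the largest index with $N_k^2\le n$, and put $N:=N_k$. Since $N_{i+1}^2\le2^{N_i^2}$, we have $\log^*n\le k+1+\log^*\bar n$. Hence $2^{-k}\le\bar c\,2^{-\log^*n}$ with $\bar c:=2^{1+\log^*\bar n}$.

For $w\in\{0,1\}^{N^2}$, let $L^w$ be the martingale with terminal value
\[
\prod_{s=1}^{N^2}\frac{\one_{\{\eta_s=w_s\}}}{P(\eta_s=w_s\mid\F_{t_{s-1}})}.
\]
Its mean is one, and its value at $t_s$ is the product of the first $s$ factors. Define the decreasing events
\[
A_i(w):=\{\eta_s=w_s\ \forall s\le iN\}\quad(i\in[N]),\qquad A_{N+1}(w):=\emptyset.
\]
Given a survival function $f$ on $[N]$, let $\varphi(t_s):=f_{i-1}$ for $(i-1)N<s\le iN$. Extend $\varphi$ linearly between these dates and by constants outside them, and put
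\[
R^{f,w}:=\varphi L^w.
\]
This is a nonnegative element of $\ball$, and $\|R^{f,w}-R^{f',w}\|\le\|f-f'\|_\infty$. In continuous time it is regular, being the optional projection of $\varphi L^w_T$.

Write $M^{f,w}:=\Phi(R^{f,w})$, and let $\psi(f)\{i\}$ be the average over $w$ of
\[
E\big[M^{f,w}_T\one_{A_i(w)\setminus A_{i+1}(w)}\big].
\]
The mass of $\psi(f)$ is at most $K$. Let $[a,b]$ be the set of interior points of $f$. Since $\varphi(t_{aN})=1$,
\[
E\big[M^{f,w}_T\one_{A_a(w)}\big]=E\big[M^{f,w}_{t_{aN}}\one_{A_a(w)}\big]\ge EL^w_{t_{aN}}=1.
\]
If $b<N$, then $\varphi$ vanishes from $t_{bN+1}$ on, so $R^{f,w}$ depends only on the first $bN+1$ letters of $w$. Given those letters, $A_{b+1}(w)$ is uniformly distributed over $2^{N-1}\ge N$ disjoint events. In all cases, therefore, $\psi(f)[a,b]\ge1-K/N$.

Lemma~\ref{lem:hard} now gives $f,f'$ with $\|f-f'\|_\infty\le2^{-k}$ and
\[
2-\frac{10K}{N_0}\le\|\psi(f)-\psi(f')\|_1\le\max_w\|M^{f,w}-M^{f',w}\|.\qedhere
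\]
\end{proof}

Combining Theorems~\ref{thm:upper} and~\ref{thm:lower} gives the following.

\begin{theorem}\label{thm:holder}
Let the time set be $[n]$ and let the filtration branch at every date. For $0<\alpha\le1/2$, the infimum of the $\alpha$-H\"older constants of all selections lies between $c^{-1}2^{\alpha\log^*n}$ and $c\,2^{\alpha\log^*n}$.
\end{theorem}

\begin{proof}
Two values of a selection are at most two apart, and $\min\{1,\sqrt u\}\le u^\alpha$, so Theorem~\ref{thm:upper} gives the upper bound. The lower bound follows from Theorem~\ref{thm:lower} with $K=\eps=1$ when $n\ge\bar n$, and from the pair $R=0$, $R'=1$ otherwise.
\end{proof}

The obstruction persists if \eqref{dos} is replaced by the pathwise dual of \cite{rog,hk}, which minimizes $E\max_{t\in[n]}(R_t-M_t)$ over martingales with $M_1=0$. Indeed, the rewards $R^{f,w}$ are nonnegative supermartingales. For them the minimum is $ER_1$, while the pathwise maximum is at least $R_1$, so every minimizer satisfies $R_1+M\in S(R)$. Moreover, $R^{f,w}_1$ does not depend on $f$.

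The advantage over the Doob martingale disappears if one insists on a Lipschitz estimate. By the next result, its constant $2n-1$ is within a factor two of the best one when the filtration is, for example, a sampled Brownian filtration.

\begin{theorem}\label{thm:lip}
Let the time set be $[n]$, and assume that each $\F_t$ carries a uniform random variable on $[0,1]$ that is independent of $\F_{t-1}$. Then every selection has Lipschitz constant at least $n$.
\end{theorem}

\begin{proof}
Let $\Phi$ have Lipschitz constant $\Lambda<\infty$. Fix $\eps\in(0,1)$ and an integer $N\ge\eps^{-n-1}$. Take $\F_t$-measurable $\eta_t$, uniform on $[N]$ and independent of $\F_{t-1}$. For $w\in[N]^n$ and $r\in[0,1]^n$, let
\[
A_t(w):=\{\eta_s=w_s\ \forall s\le t\},\qquad R^{r,w}_t:=r_tN^t\one_{A_t(w)}.
\]
Let $G_t(r)$ be the average over $w$ of $E[\Phi(R^{r,w})_n\one_{A_t(w)}]$. Put $G_{n+1}:=0$ and $\psi_t:=G_t-G_{t+1}$. Then $G_t(r)\ge r_t$. Each $G_t$ is $\Lambda$-Lipschitz for the supremum norm, and so is $\psi$ as a mapping to $\ell^1$.

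If $r_s=0$ for $s\ge t$, then $R^{r,w}$ does not depend on $w_t$, so $G_t(r)\le1/N$. In general, therefore, $G_t(r)\le1/N+\Lambda\max_{s\ge t}r_s$. On the box $\prod_t[0,\eps^t]$, this gives
\[
\psi_t\le(\Lambda+1)\eps^{t+1}\quad\text{if }r_t=0,\qquad\psi_t\ge\eps^t-(\Lambda+1)\eps^{t+1}\quad\text{if }r_t=\eps^t.
\]
The average of $\partial\psi_t/\partial r_t$ over the box is thus at least $1-2(\Lambda+1)\eps$. The Jacobian $J$ of $\psi$ exists almost everywhere. Its trace is the average of $\langle u,Ju\rangle$ over $u\in\{-1,1\}^n$, which is at most $\Lambda$. Hence $\Lambda\ge n(1-2(\Lambda+1)\eps)$, and $\eps$ was arbitrary.
\end{proof}

We have not determined the order of the best H\"older constant for exponents strictly between $1/2$ and $1$.

\section{Optional projections}

Let $L^1(C)$ and $L^1(D)$ be the spaces of continuous and of cadlag processes $z$, not necessarily adapted, with finite norm $E\sup_t|z_t|$. The functional analytic setting of \cite{pp} rests on the fact, going back to Bismut~\cite{bis}, that the optional projection maps these spaces onto $\R^1$ and $\D^1$, and that $\|\cdot\|$ is the quotient norm. The results above tell how stably the projection can be inverted.

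\begin{theorem}\label{thm:cont}
Let time be continuous, and assume that the filtration branches at $n$ dates for every $n$. Then no selection is uniformly continuous. Neither of the optional projections $L^1(C)\to\R^1$ and $L^1(D)\to\D^1$ has a right inverse that is uniformly continuous on the unit ball.
\end{theorem}

\begin{proof}
The first claim follows by letting $n\to\infty$ in Theorem~\ref{thm:lower}. A right inverse $y\mapsto z(y)$ that is uniformly continuous on the unit ball is bounded there, since the ball is bounded and convex. The martingale
\[
\Phi(y)_t:=E_t\sup_s|z_s(y)|
\]
dominates $y$, and $\|\Phi(y)-\Phi(y')\|\le E\sup_s|z_s(y)-z_s(y')|$. Thus $\Phi$ is bounded and uniformly continuous, which contradicts Theorem~\ref{thm:lower}.
\end{proof}

Uniformly continuous sections of quotient maps on unit balls were studied by Kalton~\cite{kal04}. The qualitative obstruction here is akin to his concentration phenomenon for interlacing sets~\cite{kal07}.

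On a branching filtration with $n$ dates, the same argument shows that right inverses obeying a fixed bound on $\ball$ cannot tolerate perturbations of order $2^{-\log^*n}$. Our last result shows that this order is again exact.

\begin{theorem}\label{thm:lift}
Let the time set be $[n]$. One can assign to each $y\in\ball$ a process $z$ with $E_tz_t=y_t$ for all $t$ and $E\max_t|z_t|=\|y\|$, so that
\[
E\max_t|z_t-z'_t|\le c\sqrt u\,\Big(1+\log^+\frac1u\Big),\qquad\text{where }u:=2^{\log^*n}\|y-y'\|.
\]
\end{theorem}

\begin{proof}
Let $M:=\Phi(|y|)$ with $\Phi$ as in \eqref{def}. Put $v:=y/M$, with $0/0:=0$, and $z_t:=M_nv_t$. Then $E_tz_t=y_t$ and $|v|\le1$, so
\[
\|y\|\le E\max_t|z_t|\le EM_n=\|y\|.
\]
Let $\Delta:=\|y-y'\|+\|M-M'\|$, which is at most $c\sqrt u$ by Theorem~\ref{thm:upper}. Since $M|v-v'|\le|y-y'|+|M-M'|$, inequality \eqref{weak} with $W=M$ gives
\begin{align*}
E\max_t|z_t-z'_t|&\le E|M_n-M'_n|+E\big[M_n\max_t|v_t-v'_t|\big]\\
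&\le\Delta+\int_0^2\min\{1,\Delta/\lambda\}\,d\lambda\le\Delta\big(2+\log^+(2/\Delta)\big).
\end{align*}
The last expression increases with $\Delta$, which proves the claim.
\end{proof}

\end{document}
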